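# Limits of RBF networks with arbitrary radial functions and bounded number of hidden units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the uniform limits, on a cube of dimension $d\ge2$, of one-hidden-layer networks with at most $k$ radial or ridge units. The units may have arbitrary continuous profiles, and no parameter is bounded. Every limit is a sum of at most $k$ functions, each of which is polynomial on all spheres of a concentric family or on all hyperplanes of a parallel family. The degrees are bounded in terms of $k$ alone, and the summands are unique up to polynomials. Conversely, every continuous sum of this kind is a limit of networks of some fixed size, possibly larger than $k$. For piecewise holonomic radial functions, which include the standard ones, we obtain an explicit form for the summands. It follows that such RBF networks of fixed size can reproduce a perceptron with a real analytic activation function only if that function is an exponential polynomial.

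## 1 Introduction

Most types of one-hidden-layer networks are universal approximators, so a choice between them has to rest on the number of hidden units they need. The two classical types are perceptrons, which are constant on parallel hyperplanes, and radial-basis-function (RBF) units, which are constant on concentric spheres. Kůrková [3] observed that their comparison is a question about closures. If networks of one type can match those of another with an overhead independent of the accuracy, then each unit of the second type is a uniform limit of networks of the first type of a fixed size. For Gaussian RBF networks she described these limits as combinations of Gaussians and their derivatives with respect to parameters, and concluded that no ridge function is among them.

This description is incomplete, because centers can escape to infinity. For $\gamma(r)=e^{-r^2}$, a unit vector $\mathbf v$ and $b\to\infty$,
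$$e^{b^2/4}\,\gamma\big(\|\mathbf x-\tfrac{b^2}{2}\mathbf v\|/b\big)=e^{\mathbf v\cdot\mathbf x-\|\mathbf x\|^2/b^2}\longrightarrow e^{\mathbf v\cdot\mathbf x}.$$
Other radial functions have other limits, and diverging units can also cancel each other. Sets of networks of fixed size are usually not closed [7]. Their closures are known for particular units, such as exponentials [2] and sines [11] of one variable. Superpositions with arbitrary outer functions and *fixed* inner functions were studied by Vitushkin and Henkin [10], and rates of approximation by sums of arbitrary radial functions by Maiorov [5]. We know of no earlier description of the closure for general radial functions with free centers.

In this paper we give such a description for all continuous radial functions at once, in every dimension $d\ge2$. It characterizes the union of the closures over all network sizes, though not the closure for each individual size. It also shows that units tending to different centers or directions can cancel only polynomials.

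We remove units by differentiating along their level sets, an idea familiar for ridge functions [8]. For radial units the vector fields do not commute, and they degenerate as centers collide or escape. The main step is to show that the resulting loss is only a fixed power of the separation, so that colliding units can be merged one at a time.

Section 2 introduces notation, section 3 presents the description of closures, and section 4 applies it to perceptrons and RBF units. The longer proofs are in the Appendix.

## 2 Networks with free profiles and related rates

Throughout, $d\ge2$, $I=[0,1]$, $\Omega=(0,1)^d$, and $cl$ denotes closure in $\mathcal C(I^d)$ with the supremum norm. For a continuous $\psi:[0,\infty)\to\mathbb R$, let $\mathcal F_d(\psi,k)$ be the set of functions $\sum_{i=1}^k w_i\psi(\|\mathbf x-\mathbf c_i\|/b_i)$ with $w_i\in\mathbb R$, $b_i>0$ and $\mathbf c_i\in\mathbb R^d$.

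A *focus* $\omega$ is either a *center* $\mathbf c\in\mathbb R^d$ or a *direction*, that is, a unit vector $\mathbf v$ up to sign. We put $s_{\mathbf c}(\mathbf x)=\|\mathbf x-\mathbf c\|$ and $s_{\mathbf v}(\mathbf x)=\mathbf v\cdot\mathbf x$, and call the level sets of $s_\omega$ the *leaves* of $\omega$. Identifying $\mathbf c$ with $(\mathbf c:1)$ and $\mathbf v$ with $(\mathbf v:0)$ makes the set of foci a real projective space, which is compact.

A *unit* with focus $\omega$ is a function $g\circ s_\omega$ with any continuous profile $g$. Let $\mathcal H_d(k)$ be the set of sums of $k$ units, and $\mathcal R_d(k)$ the subset in which all foci are centers. Thus $\mathcal H_d(k)$ contains all $k$-unit RBF networks, all $k$-unit perceptron networks with continuous activation functions, and their mixtures. Since $b-\|\mathbf x-b\mathbf v\|\to\mathbf v\cdot\mathbf x$ as $b\to\infty$, the two sets have the same closure.

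Let $\mathcal F(k)$ and $\mathcal G(k)$ be the functions computed by two types of networks with $k$ units. Following [3], the rate of approximation by $\mathcal F$ is *related* to that by $\mathcal G$ if, for some mapping $r$, the set $\mathcal G(r(k))$ approximates every continuous function at least as well as $\mathcal F(k)$ does. Equivalently, $\mathcal F(k)\subseteq cl(\mathcal G(r(k)))$ for all $k$.

## 3 Closures of sets of networks with bounded number of arbitrary units

Denote by $\mathcal P_M(\omega)$ the space of continuous functions on $\Omega$ that agree on each leaf of $\omega$ with a polynomial of degree at most $M$. The polynomial may depend on the leaf.

**Theorem 3.1** *For every $k$ there is an integer $M(k)$ such that the following hold for all $d\ge2$.*

*(i) Every $f\in cl(\mathcal H_d(k))$ has on $\Omega$ a representation*
$$f=f_1+\dots+f_m,\qquad f_j\in\mathcal P_M(\omega_j),$$
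*with $m\le k$, $M=M(k)$ and distinct foci $\omega_j$.*

*(ii) Conversely, if $f\in\mathcal C(I^d)$ has such a representation with any $m$ and $M$, then $f\in cl\big(\mathcal R_d\big(m\binom{M+d}{d}\big)\big)$.*

*(iii) The representation is unique up to polynomials: if $f=0$, then for any $m$ and $M$ all $f_j$ are polynomials.*

Part (iii) is a counterpart, for arbitrary radial functions, of the uniqueness theorems for Gaussians [4] and for ridge functions [8]. We call the $f_j$ the *components* of $f$. A focus is *essential* if its component is not a polynomial.

Our proof does not give the best $M(k)$, but $M(k)\ge2k-2$ is necessary. Indeed, $\|\mathbf x\|^{2k-2}e^{x_1}$ is a limit of multiples of divided differences of $k$ Gaussians $e^{x_1-\varepsilon\|\mathbf x\|^2}$ with respect to $\varepsilon$.

The next theorem tells which units produce each component.

**Theorem 3.2** *Let a sequence of networks in $\mathcal H_d(k)$ converge uniformly to $f$. Suppose that the foci of their units converge, and let $\omega_1,\dots,\omega_m$ be the distinct limits. Let $S_{j,n}$ be the sum of those units of the $n$-th network whose foci tend to $\omega_j$. Then (i) holds with these foci. Moreover, there are polynomials $p_{j,n}$ of degree at most $M(k)$ such that, along a subsequence, $S_{j,n}-p_{j,n}\to f_j$ in the sense of distributions on $\Omega$.*

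**Corollary 3.3** *If networks of bounded size converge uniformly to $f$, then every essential focus of $f$ is a limit of foci of their units. In particular, the size is at least the number of essential foci.*

Otherwise a subsequence would give a representation of $f$ that omits this focus, contradicting (iii).

## 4 Comparison of perceptrons with RBF units

We begin with statements that need no assumption on the continuous profiles.

**Corollary 4.1** *Let $d\ge2$.*

*(i) A radial function that is not a polynomial on $I^d$ is not a uniform limit of perceptron networks of bounded size.*

*(ii) A ridge function that is not a polynomial on $I^d$ is not a uniform limit of RBF networks of bounded size whose centers stay in a bounded set.*

*(iii) If a positive definite quadratic form $Q$ is not a multiple of $\|\mathbf x\|^2$, then $e^{-Q}\notin cl(\mathcal H_d(k))$ for every $k$.*

The first two parts follow from Corollary 3.3. The third is proved in the Appendix.

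The restriction on centers in (ii) cannot be dropped, as a construction in the style of Maiorov and Pinkus [6] shows. Let $g_2,g_3,\dots$ list each polynomial with rational coefficients infinitely often. Choose a smooth $\psi$ vanishing at infinity such that $\psi(n^3-s)=\varepsilon_ng_n(s)$ for $|s|\le n$, with small $\varepsilon_n>0$. The units $\varepsilon_n^{-1}\psi(\|\mathbf x-n^3\mathbf v\|)$ then accumulate at every continuous function of $\mathbf v\cdot\mathbf x$. So $cl(\mathcal F_d(\psi,k))$ contains all $k$-unit perceptron networks with continuous activation functions.

The radial functions used in practice behave differently. Call a continuous $\psi$ *piecewise holonomic* if, outside a finite subset of $(0,\infty)$, the function $\Psi(z)=\psi(\sqrt z)$ is analytic and satisfies a nontrivial linear differential equation $P\Psi=0$ with polynomial coefficients. Gaussians, multiquadrics, inverse multiquadrics, polyharmonic splines, Matérn functions and Wendland functions are all of this kind.

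**Theorem 4.2** *Let $d\ge2$, let $\psi$ be piecewise holonomic, and let $f\in cl(\mathcal F_d(\psi,k))$. Then each component of $f$, with focus $\omega$, is away from its center (if it has one) a finite sum of products $p(\mathbf x)\,g(s_\omega(\mathbf x))$ with polynomials $p$. On each of finitely many intervals, $g$ is a complex linear combination of functions*
$$s^le^{\lambda s},\qquad |s-a|^\alpha\log^l|s-a|\qquad\text{if }\omega\text{ is a direction},$$
$$s^\alpha\log^ls,\qquad s^iY^{(l)}(s^2/b^2)\qquad\text{if }\omega\text{ is a center}.$$
*Here $l\ge0$ and $i$ are integers, $a\in\mathbb R$, $b>0$, $\alpha,\lambda\in\mathbb C$, and $PY=0$.*

This is a necessary condition; which terms occur depends on $\psi$. Both kinds of ridge terms do occur. The Gaussian gives exponentials. The function $\psi(r)=(1-r)_+^\alpha$, $\alpha>0$, gives $b^\alpha\psi(\|\mathbf x-b\mathbf v\|/b)\to(\mathbf v\cdot\mathbf x)_+^\alpha$, and hence the ReLU perceptron.

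**Corollary 4.3** *Let $d\ge2$, let $\psi$ be piecewise holonomic, and let $\sigma$ be real analytic on $\mathbb R$. If $\sigma(\mathbf w\cdot\mathbf x+\theta)\in cl(\mathcal F_d(\psi,k))$ for some $\mathbf w\ne0$, $\theta$ and $k$, then $\sigma$ is an exponential polynomial.*

*Proof.* By Theorems 3.1(iii) and 4.2, on some interval $\sigma=E+\sum_aT_a$. Here $E$ is an exponential polynomial, $a$ runs over a finite real set, and $T_a$ is a combination of terms $(s-a)^\alpha\log^l(s-a)$. Continue this identity along the upper side of the real axis. At each point $a$, all terms other than $T_a$ are holomorphic, so $T_a$ is too. Since $T_a$ satisfies an Euler equation at $a$, its Taylor series there is finite. ∎

The logistic function, $\tanh$, $\arctan$, $\operatorname{erf}$, softplus, SiLU and GELU are not entire functions of exponential type. So the rate of approximation by any of these perceptrons is not related to the rate by RBF networks with any piecewise holonomic radial function. For these activation functions, the conclusion drawn in [3] is therefore correct and extends well beyond the Gaussian.

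## 5 Appendix

### 5.1 Preliminaries

Put $u_{\mathbf c}=\|\mathbf x-\mathbf c\|^2$ and $u_{\mathbf v}=\mathbf v\cdot\mathbf x$. Let $V_M(\omega)$ be the span of the polynomials $p\,u_\omega^n$ with $\deg p\le M$ and $n\ge0$. A vector field with affine coefficients maps $V_M(\omega)$ into $V_{M+2}(\omega)$.

We use coordinates $\mathbf x=\mathbf c+s\eta$ with $\|\eta\|=1$, or $\mathbf x=s\mathbf v+\eta$ with $\eta\perp\mathbf v$. Let $\Theta_l(\eta)$ be a basis of the polynomial functions of $\eta$ of degree at most $M$, consisting of spherical harmonics in the first case. These functions are linearly independent on every open set. So on any coordinate box $J\times U$ in $\Omega$ we can choose biorthogonal functions $\chi_l\in C_c^\infty(U)$. Every $F\in\mathcal P_M(\omega)$ then has the form
$$F=\sum_lg_l(s)\Theta_l(\eta),\qquad\text{where}\quad g_l(s)=\int F(s,\eta)\chi_l(\eta)\,d\eta\ \text{ on }J.\tag{1}$$
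The second formula shows that the $g_l$ are continuous. It also shows that a distributional limit of such functions has the same form away from the center, with distributions $g_l$.

Every $F\in\mathcal P_M(\omega)$ is a locally uniform limit of elements of $V_M(\omega)$, by the Weierstrass theorem applied to the $g_l$. For a center, approximate $g_l$ by $s^e$ times polynomials in $s^2$, where $e=\deg\Theta_l$. This is possible also when $\mathbf c\in\Omega$, because continuity of $F$ at $\mathbf c$ forces $g_l(0+)=0$ for $e>0$.

For functions $T_n$, the notation $T_n=O(a_n)$ or $T_n=o(1)$ refers to the pairings with each test function on $\Omega$. By the Banach–Steinhaus theorem, such estimates are uniform on compact sets of test functions.

**Lemma 5.1** *Let $(s,\eta)$ be orthonormal coordinates, with $s$ either a single coordinate or absent. Suppose that $T_n$ are smooth and $\partial_\eta^\beta T_n=O(a_n)$ for all $|\beta|=N$. Then $T_n-G_n=O(a_n)$ for some polynomials $G_n$ in $\eta$ of degree less than $N$, with coefficients smooth in $s$.*

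*Proof.* Choose smooth functions $\chi_\beta(s,\eta)$, $|\beta|<N$, biorthogonal to the monomials $\eta^\beta$ on each slice $s=\text{const}$. Choose them so that their supports over compact sets of values of $s$ are compact in $\Omega$. Put $G_n=\sum\eta^\beta\int T_n\chi_\beta\,d\eta$. Then $\langle T_n-G_n,\varphi\rangle=\langle T_n,\tilde\varphi\rangle$, where the test function $\tilde\varphi$ has vanishing moments of order less than $N$ on every slice. The slices are convex, so the Poincaré lemma for compact supports gives $\tilde\varphi=\sum_{|\beta|=N}\partial_\eta^\beta\varphi_\beta$ with test functions $\varphi_\beta$. ∎

### 5.2 Separating the components

For a finite set of distinct foci, let $\delta$ be the least of the numbers
$$1,\qquad\|\mathbf c_i-\mathbf c_j\|,\qquad\|\mathbf v_i\wedge\mathbf v_j\|,\qquad1/\|\mathbf c_j\|\qquad(i\ne j).$$

**Lemma 5.2** *For all $m,M$ there are integers $N,C$, independent of $d$, and a constant $C'=C'(d,m,M)$ with the following property. Let $\omega_1,\dots,\omega_m$ be distinct foci, and let $|\beta|=N$. For each $j$ there is a differential operator $L$ with polynomial coefficients such that*
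$$\partial^\beta F_j=L(F_1+\dots+F_m)\qquad\text{whenever all }F_i\in V_M(\omega_i).$$
*The order of $L$ and the degrees of its coefficients are at most $C$. Its numerical coefficients are at most $C'\delta^{-C}$ in modulus.*

*Proof.* Put $F=\sum F_i$. Call an expression *recoverable* if it equals $LF$ for such an operator $L$. We allow complex coefficients, and let $C,C'$ grow a bounded number of times.

Let $\mathbf e,\mathbf e'$ be orthonormal, with coordinates $x_1,x_2$. Call their plane *good* if the projections onto it of all $\mathbf c_i-\mathbf c_j$, $\mathbf v_i$ and $\mathbf v_i\wedge\mathbf v_j$ $(i\ne j)$ have norm at least $\kappa\delta$. Given $N$, there are good planes for which the operators $(\mathbf e\cdot\nabla)^N$ represent every $\partial^\beta$, $|\beta|=N$, with coefficients at most $1/\kappa$. Indeed, generic planes will do for each tuple of normalized vectors and bivectors. These tuples form a compact set, so $\kappa>0$ can be chosen depending only on $d,m,N$. Hence it suffices to recover $\partial_1^NF_j$ in a good plane.

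In this plane put
$$X_{\mathbf c}=(x_1-c_1)\partial_2-(x_2-c_2)\partial_1,\qquad X_{\mathbf v}=v_1\partial_2-v_2\partial_1.$$
Then $X_\omega u_\omega=0$. On polynomials of degree at most $M$, the field $X_{\mathbf c}$ is diagonalizable with eigenvalues $\mathrm il$, $|l|\le M$, and $X_{\mathbf v}$ is nilpotent. Therefore
$$\prod_{|l|\le M}(X_{\mathbf c}-\mathrm il)\,V_M(\mathbf c)=0,\qquad X_{\mathbf v}^{M+1}V_M(\mathbf v)=0.\tag{2}$$

*Centers.* Let $\omega_1$ be a center. Its norm is at most $1/\delta$, so we may translate it to the origin. Apply (2) for $\omega_2$, then for $\omega_3$ with a larger $M$, and so on. This gives a product $A$ of $D$ factors $X_{\omega_i}-\text{const}$, $i\ne1$, that annihilates $F_2,\dots,F_m$. The number $D$ is bounded in terms of $m,M$. Thus $AF_1=AF$ is recoverable.

Put $\zeta=x_1+\mathrm ix_2$, $\partial_+=\partial/\partial\bar\zeta$, $\partial_-=\partial/\partial\zeta$ and $H=\zeta\partial_--\bar\zeta\partial_+$. Call the eigenvalues of $H$ weights. The commuting operators $\partial_\pm$ change weights by $\pm1$. Each factor of $A$ is a linear combination of $1,H,\partial_+,\partial_-$ in which the coefficient of $\partial_+$ has modulus at least $\kappa\delta$. Hence
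$$A=\Gamma\partial_+^D+\sum_{r\ge1}A_r,\qquad|\Gamma|\ge(\kappa\delta)^D,$$
where $A_r$ is a combination of monomials $\partial_+^p\partial_-^qH^t$ with $p-q=D-r$.

Write $F_1=\sum_{|l|\le M}\phi_l$ with $H\phi_l=l\phi_l$. The part of $AF_1$ of weight $D+l$ is
$$\Gamma\partial_+^D\phi_l+\sum_{r\ge1}A_r\phi_{l+r}.$$
It is recoverable, because a polynomial in $H$ extracts it from $AF_1$. Apply $\partial_+^{M-l}$ to it. Since $p\ge D-r$, the term with index $r$ becomes a combination of derivatives of $\partial_+^{D+M-(l+r)}\phi_{l+r}$. By descending induction on $l$, every $\partial_+^{D+M-l}\phi_l$ is recoverable.

So $\partial_+^{D+2M}F_1$ is recoverable, and by conjugation so is $\partial_-^{D+2M}F_1$. As $\partial_1=\partial_++\partial_-$, we recover $\partial_1^{2(D+2M)}F_1$.

*Directions.* Let $F'$ be the sum of the $F_i$ whose foci are directions. By the previous case, all derivatives of $F'$ of some bounded order $N_1$ are recoverable. Let $\omega_1$ be a direction, and let $B$ be the product of the operators $X_{\omega_i}^{M+1}$ over the other directions. Then $B\partial_1^{N_1}F_1=B\partial_1^{N_1}F'$ is recoverable, while $X_{\omega_1}^{M+1}F_1=0$.

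The operators $B$ and $X_{\omega_1}^{M+1}$ are binary forms in $\partial_1,\partial_2$. Their resultant is at least a fixed power of $\kappa\delta$ in modulus. Inverting the Sylvester matrix expresses $\partial_1^{\deg B+M}$ in terms of them, with coefficients of the permitted size. So $\partial_1^{\deg B+M+N_1}F_1$ is recoverable. Finally, raise all orders to a common $N$. ∎

### 5.3 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.2.* We pass to subsequences freely and omit the index $n$. By the Weierstrass theorem we may replace each unit by a polynomial in $u_\omega$, with uniform error tending to zero.

We work with sums $F=\sum F_i$ of at most $k$ terms $F_i\in V_M(\omega_i')$, where the foci $\omega_i'$ are distinct and convergent, and $F=f+o(1)$. Initially $M=0$. Terms with equal foci are always added together.

*Step 1: merging.* Suppose $\delta\to0$. By Lemmas 5.2 and 5.1, each term can be written as
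$$F_i=G+p,\qquad G=O(\delta^{-C}),\qquad\deg p<N.$$
After enlarging $M$, we have $G\in V_M(\omega'_i)$, and $p$ belongs to $V_M(\omega)$ for every $\omega$. We move one term to another focus with the same limit, at the cost of an error $o(1)$ and a larger $M$. Only $G$ needs attention. There are three cases, according to which quantity equals $\delta$.

(a) *Two centers satisfy $\mathbf c_i=\mathbf c_j+\mathbf h$ with $\|\mathbf h\|=\delta$.* Then $\tilde G(\mathbf x)=G(\mathbf x+\mathbf h)$ belongs to $V_M(\mathbf c_j)$ and is $O(\delta^{-C})$. Taylor's formula, applied to the test function, gives
$$G=\sum_{l\le C}\frac{(-\mathbf h\cdot\nabla)^l\tilde G}{l!}+O(\delta).$$
The sum belongs to $V_{M+2C}(\mathbf c_j)$.

(b) *Two directions satisfy $\|\mathbf v_i\wedge\mathbf v_j\|=\delta$.* Argue as in (a), using a rotation through an angle $O(\delta)$ in place of the translation.

(c) *A center satisfies $\|\mathbf c_i\|=1/\delta$.* After a rotation tending to the identity, we may assume $\mathbf c_i=\mathbf v/\delta$ with $\mathbf v$ fixed. Let $\mathbf e\perp\mathbf v$ be a unit vector, and put $\partial=\mathbf e\cdot\nabla$. In the plane of $\mathbf v,\mathbf e$ we have $-\delta X_{\mathbf c_i}=\partial-\delta X_{\mathbf 0}$. So (2) gives
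$$\partial^KG=\delta EG,\qquad K=2M+1,$$
where $E$ is a differential operator with polynomial coefficients that stay bounded as $\delta\to0$.

This identity improves itself. Suppose $\partial^{K'}G=\delta^qE_qG$, where the coefficients of $E_q$ have degree at most $r$. Leibniz's rule gives $\partial^{r+K}E_q=E'\partial^K$ for an operator $E'$ of the same kind. Hence
$$\partial^{K'+r+K}G=\delta^{q+1}E'EG.$$
On reaching $q=C+1$, we obtain $\partial^{N'}G=O(\delta)$, with $N'$ depending only on $M$ and $C$. This holds for every $\mathbf e\perp\mathbf v$, and so for all derivatives of order $N'$ orthogonal to $\mathbf v$. By Lemma 5.1 and the Weierstrass theorem, $G$ differs by $o(1)$ from an element of $V_{N'}(\mathbf v)$. Now undo the rotation.

Each move decreases twice the number of centers plus the number of directions. After at most $2k$ moves, $\delta$ is therefore bounded away from zero, and $M$ is bounded in terms of $k$ alone. The sum of the terms whose foci tend to $\omega_j$ has changed only by $o(1)$.

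*Step 2: passing to the limit.* The remaining foci have distinct limits, so the remaining terms are $S_{j,n}+o(1)$. Lemmas 5.2 and 5.1 make them bounded after subtraction of polynomials $p_{j,n}$ of bounded degree. We enlarge $M$ to cover this degree.

A bounded sequence of distributions has a convergent subsequence, so $S_{j,n}-p_{j,n}\to f_j$. The difference $f-\sum f_j$ is a polynomial of degree at most $M$, which we absorb in $f_1$ and $p_{1,n}$. Applying motions that tend to the identity, we see that $f_j$ is a distributional limit of elements of $V_M(\omega_j)$. Thus $f_j$ has the form (1) away from its center, with distributions $g_l$.

*Step 3: continuity.* Fix a nondegenerate leaf of $\omega_j$ that meets $\Omega$. For $i\ne j$, the gradients of $u_{\omega_i}$ and $u_{\omega_j}$ are dependent at most along one line, which meets this leaf in at most two points. Since $d\ge2$, there is a small coordinate box around a point of the leaf that avoids all these lines. On this box,
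$$g_l=\int f\chi_l\,d\eta-\sum_{i\ne j}\int f_i\chi_l\,d\eta.$$
The first integral is continuous in $s$. For $i\neq j$, complete $s_{\omega_j},s_{\omega_i}$ to a coordinate system. By (1) for $f_i$, the corresponding integral is a finite sum of distributions in $s_{\omega_i}$ paired with test functions depending smoothly on $s$. It is therefore smooth.

So all $g_l$ are continuous, and every $f_j$ is continuous away from its center. Near its center, $f_j=f-\sum_{i\ne j}f_i$ is continuous as well. Hence $f_j\in\mathcal P_M(\omega_j)$. ∎

*Proof of Theorem 3.1.* Part (i) follows from Theorem 3.2, because the space of foci is compact. For (iii), the identity of Lemma 5.2 extends by continuity from $V_M$ to $\mathcal P_M$. It gives $\partial^\beta f_j=0$ for all $|\beta|=N$.

For (ii), let $\mathbf x_0$ be the midpoint of the cube. The functions $f(\mathbf x_0+\theta(\mathbf x-\mathbf x_0))$ tend uniformly to $f$ as $\theta\uparrow1$. By section 5.1, each of them is a uniform limit on $I^d$ of sums of $m$ elements of spaces $V_M(\omega)$. So it suffices to approximate one such element with $\binom{M+d}{d}$ units.

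By induction on $M$, the element is a sum $\sum_{|\alpha|\le M}\partial_\omega^\alpha\,g_\alpha(u_\omega)$ with polynomials $g_\alpha$. Here the derivatives are taken with respect to the coordinates of $\mathbf c$ or of $\mathbf v\in\mathbb R^d$. Choose $\binom{M+d}{d}$ points $\mathbf y_i$ unisolvent for polynomials of degree at most $M$. Every $\partial_\omega^\alpha$ is a limit, as $h\to0$, of finite differences on the same nodes $\omega+h\mathbf y_i$. Collecting the terms at each node gives one unit per node. Finally, $cl(\mathcal H_d(K))=cl(\mathcal R_d(K))$ for every $K$. ∎

*Proof of Corollary 4.1(iii).* Suppose $e^{-Q}$ has a representation as in Theorem 3.1. Choose a plane on which $Q$ is not isotropic and to which none of the directions is orthogonal. By (2), a product of factors $X_{\omega_j}-\mu$ annihilates $e^{-Q}$. Each $X_{\omega_j}Q$ is a nonconstant polynomial. So each factor sends $pe^{-Q}$, with $p\ne0$ a polynomial, to $\tilde pe^{-Q}$ with $\deg\tilde p>\deg p$. This is a contradiction. ∎

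### 5.4 Proof of Theorem 4.2

We use two classical results.

- *Curve selection* [1, Chapter 8]. A point in the closure of a semialgebraic set is the value at $t=0$ of an analytic curve that lies in the set for small $t>0$.
- *Formal solutions* [9, Chapter 3]. Let $w$ be a local parameter at a point of the Riemann sphere. A linear equation of order $\nu$ with polynomial coefficients has $\nu$ formal solutions, with nonzero Wronskian, of the form
$$e^{Q(w)}w^\alpha\sum_l\varphi_l(w)\log^lw.\tag{3}$$
The sum is finite, $\varphi_l\in\mathbb C[[w^{1/p}]]$, and $Q$ is a polynomial in $w^{-1/p}$ without constant term.

Fix a component $f_j$, with coordinates $(s,\eta)$ as in section 5.1. Let $\mathcal E$ be the span of the functions listed in the theorem for this kind of focus. By Theorem 3.2, $f_j$ is the limit of $\sum_iw_i\Psi(z_i)-p_n$, where
$$z_i=\big((s-a_i)^2+h_i^2\big)/b_i^2$$
is a polynomial in $(s,\eta)$. For a center, $a_i,h_i\to0$. For a direction, $|a_i|\to\infty$ and $h_i/a_i\to0$.

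*Step 1: a limiting equation.* Let $P_i$ be the operator in $\partial=\partial_s$ obtained from $P$ by the substitution $z=z_i$, and let $P_0=\partial^{M+1}$. Let $L_n$ be a least common left multiple of these operators. By Cramer's rule, we can choose it of bounded order, with coefficients polynomial in $(s,\eta)$ of bounded degree. Normalize its coefficient vector. Along a subsequence the order is constant and $L_n\to\bar L\ne0$.

Along a further subsequence, each of the finitely many spheres on which a unit may be nonanalytic tends to a leaf or leaves the cube. Hence $\bar Lf_j=0$ outside finitely many leaves. By (1), the left side is polynomial in $\eta$, so the equation holds for every $\eta$.

For almost every $\eta$, the specialization of $\bar L$ is nonzero, and the specialization of each $L_n$ is still a least common left multiple. Fix such an $\eta$. We will show that outside finitely many points all local solutions of $\bar L$ belong to $\mathcal E$. The theorem follows by taking finitely many such $\eta$ for which the matrix $(\Theta_l(\eta))$ is invertible, and solving (1) for the $g_l$.

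*Step 2: a curve of parameters.* Being a least common left multiple of given order and bounded degree is a semialgebraic condition. Apply curve selection to the coefficients of $L_n$ together with $(a_i,h_i,\frac{b_i}{1+b_i})$ for a center, or $(\frac1{a_i},\frac{h_i}{a_i},\frac{b_i}{1+b_i})$ for a direction. We may then assume that the parameters are Laurent series in $t$ with the same limiting behavior. They have a least common left multiple $L(t)$ with $L(0)=\bar L$. We replace $t$ by a root of itself when needed.

Let $\Lambda$ be the field of meromorphic germs at a real point $s_0$, chosen outside the finitely many singular points that appear below. Put $\mathcal K=\Lambda((t))$, with $\partial$ acting on coefficients. We construct a fundamental system for each $P_i$ whose members are of two kinds:

- *slow* solutions, which are elements of $\mathcal K$ with all coefficients in $\mathcal E$;
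- *fast* solutions $e^qy$, where $y\in\mathcal K$ and $\partial q\in\mathcal K$ has a pole at $t=0$.

The solutions $s^l$ of $P_0$ are slow. If the focus is a center and $b_i\to b\in(0,\infty)$, Taylor expansion of $Y(z_i)$ about $s^2/b^2$ gives slow solutions.

In all other cases $z_i$ tends to a constant $z_*\in[0,\infty]$. Put $w=z_i-z_*$, or $w=1/z_i$ if $z_*=\infty$. Then $w=t^e(\ell(s)+O(t))$ with $e>0$. Substitute this in (3). We drop the constant factor in $w^\alpha$ and the constant term $e\log t$ in $\log w$, which does not affect the differential equation. The Wronskian stays nonzero, because by Abel's formula it contains no logarithms. There are two possibilities.

*The function $\ell$ is nonconstant.* For a center, $\ell$ is a multiple of $s^{\pm2}$. For a direction, $\partial w$ has leading coefficient independent of $s$, so $\ell$ is a multiple of $s-a$ with $a$ real. The coefficients of $w$ are Laurent polynomials in $s$ or in $s-a$, respectively. If $Q\ne0$, the leading coefficient of $Q(w)$ is a multiple of a negative power of $\ell$, and the solution is fast. If $Q=0$, all coefficients are combinations of powers and logarithms of $s$ or $s-a$, and the solution is slow.

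*The function $\ell$ is constant.* This happens only for a direction. The coefficients of $w^\alpha$, $\log w$, $\varphi_l(w)$ and $Q(w)$ are then polynomials in $s$. The leading coefficient of $\partial Q(w)=Q'(w)\,\partial w$ is independent of $s$. If this series has a pole, the solution is fast. Otherwise $Q(w)=\text{const}(t)+\lambda s+O(t)$. After a constant factor is dropped, all coefficients are $e^{\lambda s}$ times polynomials, and the solution is slow.

*Step 3: fast solutions disappear.* List all these solutions, the slow ones first, and start with $B=1$. For each solution $y$ in turn, if $By\ne0$, replace $B$ by
$$\Big(\partial-\frac{\partial(By)}{By}\Big)B.$$
The final operator $B\in\mathcal K[\partial]$ annihilates a fundamental system of every $P_i$. So it is a left multiple of every $P_i$, and hence of $L(t)$.

Define the *reduction* of an operator as its leading coefficient in $t$. Reduction is multiplicative, because $\Lambda[\partial]$ has no zero divisors. The logarithmic derivative of an element of $\mathcal K$ has no pole in $t$. Thus a factor contributed by a slow solution reduces to an operator of order one, and a factor contributed by a fast solution reduces to one of order zero. Consequently $\bar L$ has order at most $\rho$, the number of slow factors.

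The $\rho$ slow solutions that contributed factors are linearly independent over $\mathbb C((t))$. The leading coefficients of the elements of their span form a complex vector space of dimension $\rho$. This space lies in $\mathcal E$ and is annihilated by $\bar L$. It therefore contains every local solution of $\bar L$. ∎
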